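# What Does Adaptivity Cost in Quantum State Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

With single-copy measurements, a $d$-dimensional state can be learned to infidelity $\gamma$ from $\widetilde O(d^3/\gamma)$ copies adaptively [CHL+23], while nonadaptive algorithms need $\Omega(d^3/\gamma^2)$ copies [HHJ+17]. Clifford circuits nearly attain the nonadaptive rate, but the known adaptive algorithms apply a generic unitary to every copy. We ask how much of the advantage survives when gates are counted.

We show that improving on the nonadaptive rate, even by a large constant factor, requires $\widetilde\Omega(d^5/\gamma)$ gates in total. This is already the cost of the copy-optimal algorithm. In particular, adaptivity does not help measurements of size polynomial in the number of qubits. More generally, we determine the tradeoff between copies and gates per copy for every rank $r\ge3$, up to logarithmic factors. We do so both for ordinary circuits and for circuits with mid-circuit measurements and unbounded classical feedforward. The latter are too numerous for a counting argument, and we handle them by a Gaussian coupling that is built while the circuit runs.

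## 1 Introduction

We study *quantum state tomography* with *incoherent* measurements. An algorithm measures $n$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$, one at a time. It must output $\widehat\rho$ with infidelity $1-F(\rho,\widehat\rho)\le\gamma$, with probability at least $2/3$. It is *adaptive* if each measurement may depend on earlier outcomes.

Chen, Huang, Li, Liu and Sellke [CHL+23] showed that adaptivity does not improve the worst-case rate in trace distance, but does improve it in infidelity. For states of rank $r$, they and Flammia and O'Donnell [FO24] gave adaptive algorithms using $\widetilde O(dr^2/\gamma)$ copies, which is optimal [NZ26]. The nonadaptive rate is $\widetilde\Theta(dr^2/\gamma^2)$ [HHJ+17].

The usual reason to study incoherent measurements is that they are easier to perform. In this respect the two rates are very different. The nonadaptive rate is attained by random Clifford circuits, with $O(\log^2d)$ gates per copy [GKKT20]. The adaptive algorithms project away the large eigenspaces they have learned so far. These are generic subspaces, and at full rank the projection takes about $d^2$ gates per copy.

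It is natural to hope that a cheaper approximation to this projection would keep part of the advantage. To our knowledge, no known lower bound rules out keeping all of it with $\operatorname{polylog}d$ gates per copy.

**Our Results.** Let $d=2^q$ and $L=\log(d/\gamma)$. Tildes hide powers of $L$. We consider two ways to measure a copy. A *static* circuit applies two-qubit gates and then reads out its qubits. A *dynamic* circuit may also measure qubits along the way, and may choose each gate as an arbitrary function of the results. Ancillas and classical computation are free in both models, and the circuit for each copy is chosen adaptively.

**Theorem 1.1** (Informal, see Theorem 3.8). *Let $r\ge3$. An algorithm that learns rank-$r$ states to infidelity $\gamma$ from $o(dr^2/\gamma^2)$ copies must use $\widetilde\Omega(d^2r^3/\gamma)$ gates in total if its circuits are static, and $\widetilde\Omega(dr^4/\gamma)$ if they are dynamic. In both models some circuit must have more than $r/L$ gates.*

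At $r=d$ both totals are $\widetilde\Omega(d^5/\gamma)$. Thus, up to logarithms, the algorithm of [CHL+23] has the smallest gate count of any algorithm that gains from adaptivity. Moreover, when $\gamma\gg1/d^2$, every such algorithm uses more gates than the nonadaptive one.

The bounds are tight, and the gates can be spread over the copies in essentially any proportion.

**Theorem 1.2** (Informal, see Theorems 3.8 and 6.1). *Let $r\ge3$, and allow $G\ge r\cdot\operatorname{poly}(L)$ gates per copy. The copy complexity of learning rank-$r$ states to infidelity $\gamma$ is*

$$
\widetilde\Theta\left(\frac{dr^2}{\gamma}\cdot\min\Big\{\frac1\gamma,\ 1+\frac{\kappa}{G}\Big\}\right),
\qquad
\kappa=\begin{cases}dr&\text{for static circuits,}\\ r^2&\text{for dynamic circuits.}\end{cases}
$$

*For $\operatorname{poly}(L)\le G\le r/L$, it is $\widetilde\Theta(dr^2/\gamma^2)$ in both models.*

Already at rank $3$, static circuits gain nothing from adaptivity until they have $\widetilde\Omega(\gamma d)$ gates, while dynamic circuits of size $\operatorname{poly}(L)$ get the full advantage. At full rank, feedforward saves at most logarithmic factors.

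Our proof also has a consequence outside tomography. Approximately measuring whether a $q$-qubit state lies in a generic half-dimensional subspace takes $\Omega(4^q/q^2)$ gates, even with unbounded classical feedforward (Corollary 4.4).

**Our Techniques.** The hard state has a bright random component and a faint one of weight $O(\gamma)$. To beat the nonadaptive rate, a measurement needs *dark* outcomes, which the bright component rarely triggers. We bound the total weight of dark outcomes that a circuit of a given size can have.

For static circuits, we observe that the completeness relation of a POVM is exactly the hypothesis of the geometric Brascamp–Lieb inequality. This gives a tail bound strong enough for a union bound over circuits. A dynamic circuit of size $G$ can have exponentially many branches, each with its own gates, so no such union bound is available. Our main technical contribution is a martingale argument that charges a circuit only for the gates on the branch it takes.

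For the upper bound, we compress each copy to a small random subspace and suppress the large eigenvalues there.

**Comparison to Prior Work.** The closest work is by Lowe and Nayak [LN25]. They proved an $\Omega(d^3/\varepsilon^2)$ bound in trace distance for adaptive measurements drawn from a limited set, such as polynomial-size circuits. The idea of controlling all small circuits at once is theirs. Their bound was later proved for all incoherent measurements [CHL+23], so it does not separate small circuits from large ones. In infidelity it gives $\Omega(d^3/\gamma)$. For polynomial-size circuits we raise this to $\Omega(d^3/\gamma^2)$.

Hiding small eigenvalues behind large ones is the mechanism of the nonadaptive bound in [HHJ+17]. Gaussian priors were used in [CHL+23]. We convert Fisher information into a copy lower bound through a log-Sobolev inequality and Fano's inequality, following [ALPC19, KLMR26]. Our coupling adapts the coordinate-by-coordinate transport argument of Marton and Talagrand [Mar86, Tal96]. Our algorithm follows the multiscale plan of [CHL+23, FO24], with a different measurement and analysis.

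**Additional Related Work.** Adaptivity can give large savings with simple measurements when the state is structured [GQZ+26, BEG+26]. Detector noise is a different obstacle to adaptive tomography [AG26]. Circuit synthesis with feedforward is studied in [ICC17]. If a classical controller can be queried *in superposition*, then $\widetilde O(2^{q/2})$ gates and queries implement any unitary [Ros21]. Corollary 4.4 shows that nothing similar is possible with measured queries.

## 2 Technical Overview

**Notation.** We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. The constants $c,C$ may change between lines. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. A standard Gaussian has independent complex entries with $\mathbb E|z|^2=1$, and $\mathsf g$ denotes its law.

### 2.1 Preliminaries

**Circuits.** A circuit acts on one copy together with fresh ancillas. An arbitrary two-qubit unitary counts as one gate. So does a mid-circuit measurement of one qubit, and so does the final readout. The *size* of a circuit is the number of gates on its longest branch. An algorithm uses *$T$ gates in total* if the sizes of its $n$ circuits always sum to at most $T$.

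**Bures distance.** For psd matrices $P=RR^\dagger$ and $Q=SS^\dagger$, with $R,S$ of the same shape, let
$$D(P,Q)=\min_{O\text{ unitary}}\|R-SO\|_F .$$
This is a metric and does not depend on the factors. It does not increase under $P\mapsto KPK^\dagger$ when $\|K\|\le1$. For states, $D^2=2-2\sqrt F$, so $1-F\le D^2\le2(1-F)$.

**Gaussian inequalities.** We use three classical facts.

**Fact 2.1** (Log-Sobolev [Gro75]). *If $\nu$ has a smooth positive density $f$ with respect to $\mathsf g$, then $\mathrm{KL}(\nu\|\mathsf g)\le\frac14\mathbb E_\nu\|\nabla\log f\|^2$, where the gradient is taken in real coordinates.*

**Fact 2.2** (Transport [Tal96]). *If $\nu$ has a density, there is a map $\Psi$ such that for $x\sim\nu$ we have $\Psi(x)\sim\mathsf g$ and $\mathbb E\|x-\Psi(x)\|^2\le\mathrm{KL}(\nu\|\mathsf g)$.*

**Fact 2.3** (Geometric Brascamp–Lieb [Bal89, Bar98]). *Let $P_x$ be orthogonal projections and $w_x>0$ weights with $\sum_xw_xP_x=I$. For $Z\sim\mathsf g$ and nonnegative functions $f_x$,*
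$$\mathbb E\prod_xf_x(P_xZ)^{w_x}\le\prod_x\big(\mathbb Ef_x(P_xZ)\big)^{w_x}.$$

### 2.2 Lower Bound

We first give a heuristic for the two values of $\kappa$. Define the *exposure* of a measurement as follows. Draw an outcome by measuring $I/d$, and ask for the probability that this outcome, had it come from $\rho$, was caused by the faint component. We will show that learning requires total exposure $\Omega(dr^2/\gamma)$. A typical outcome contributes about $\gamma$, which gives the nonadaptive rate. A dark outcome contributes up to $1$.

A fixed vector is dark with probability $e^{-\Omega(r)}$, so naming a dark vector costs about $r$ bits. A circuit of size $G$ can therefore name about $G/r$ of them. In a static circuit these make up a fraction $G/(dr)$ of the space.

A dynamic circuit can first measure qubits until $O(r)$ dimensions remain, and only then name its dark vectors. This gives the fraction $G/r^2$. Measuring further should not help, because a generic subspace of dimension much less than $r$ contains no dark vector.

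The difficulty is that a dynamic circuit need not shrink the space in this orderly way. With ancillas it can measure weakly and steer at every step. We therefore track the directions in which the partial measurement has become concentrated, and reveal the bright component on each one as soon as this happens. We couple the revealed vectors to independent Gaussians. The coupling error is a martingale whose increments live only on directions that are not yet concentrated, so it has little effect on the final outcome.

### 2.3 Upper Bound

Given an estimate $A$ of $\rho$, the filter $(I+A/\lambda)^{-1/2}$ suppresses eigenvalues above $\lambda$. We apply it after compressing the copy to $m\gtrsim r$ dimensions, and then resolve only $k$ outcomes of a random basis. This costs $\widetilde O(kr)$ gates. A static circuit can apply the right filter for one of the $d/m$ results of the compression, so its efficiency is $k/d$. A dynamic circuit can do so for all of them, so its efficiency is $k/m$.

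## 3 Proof of Lower Bound

### 3.1 Lower Bound Framework

We abstract a circuit by keeping only its measurement operators and the instructions it receives.

**Definition 3.1** (Device). A *device* is a finite rooted tree with a nonzero psd matrix $E_u\in\mathbb C^{d\times d}$ at each node $u$, and $I$ at the root. Internal nodes are of two kinds.

- A *control node* has two children, each carrying the same matrix as the node.
- At a *measurement node*, the matrices of the children sum to that of the node.

The device is *static* if no control node lies below a measurement node. A *strategy* selects one child of each control node. The leaves consistent with a strategy form a POVM.

By appending measurement nodes, we may assume that each leaf carries a rank-one matrix $wvv^\dagger$ with $\|v\|=1$.

**Lemma 3.2.** *An algorithm using $T\le(d/\gamma)^5$ gates in total can be simulated, up to total variation $0.01$, by one that picks a strategy for a fixed device at each copy. A circuit of size $G$ becomes a strategy that meets $O(GL)$ control nodes on each path. Static circuits give a static device.*

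*Proof.* Round each unitary gate to a $\frac1{200T}$-net of $U(4)$. A hybrid argument bounds the total error by $0.01$. At most $q+2T$ qubits are involved, so a gate and its location are described by $O(L)$ bits. The device repeatedly reads such a description from its control nodes and performs the gate. Its matrix at a node is $K^\dagger K$, where $K$ is the Kraus operator of the operations so far. Unitaries leave this matrix unchanged, and measurements split it into a sum. ∎

### 3.2 Construction of Hard Distribution

Let $s=\lceil r/2\rceil\ge2$ and $h=\lfloor r/2\rfloor\ge1$. Let $b=C_0\gamma$, where $C_0$ is a large constant and $\gamma$ is small enough that $b$ is also small. Draw independent standard Gaussian matrices $X\in\mathbb C^{d\times s}$ and $Y\in\mathbb C^{d\times h}$, and set
$$M=\frac{XX^\dagger}{s}+b\,\frac{YY^\dagger}{h},\qquad\rho=\frac M{\operatorname{tr}M}.$$
For a unit vector $v$, write $\alpha(v)=\|X^\dagger v\|^2/s$ and $\beta(v)=\|Y^\dagger v\|^2/h$.

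**Definition 3.3.** The *exposure* of a POVM $\mathcal M=\{w_xv_xv_x^\dagger\}$ is
$$\mathfrak e(\mathcal M)=\sum_x\frac{w_x}{d}\cdot\frac{b\beta(v_x)}{\alpha(v_x)+b\beta(v_x)}\in[0,1].$$

**Lemma 3.4.** *Let $p=s/2$. For a fixed unit vector $v$, we have $\mathbb E(\beta(v)/\alpha(v))^p\le4^p$.*

*Proof.* The variables $s\alpha$ and $h\beta$ are independent Gamma variables of shapes $s$ and $h$. Since $p\ge1$, Jensen's inequality gives $\Gamma(2p)/\Gamma(p)\ge p^p$. Hence $\mathbb E\alpha^{-p}=s^p\Gamma(p)/\Gamma(2p)\le2^p$. Also $\mathbb E\beta^h=\prod_{i<h}(1+i/h)\le2^h$ and $p\le h$, so $\mathbb E\beta^p\le2^p$. ∎

### 3.3 Learning Requires Exposure

**Theorem 3.5.** *Let $d$ be large and $\gamma$ small. Suppose a deterministic incoherent algorithm learns the random state $\rho$ to infidelity $\gamma$ with probability at least $0.65$. Let $\mathcal M_i$ be the rank-one POVM it applies to the $i$-th copy. Then*
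$$\sum_{i=1}^n\mathbb E\,\mathfrak e(\mathcal M_i)\ \ge\ \frac{dh^2}{2b}\ \gtrsim\ \frac{dr^2}\gamma .$$

*Proof.* Let $m_X=\|X\|_F^2/s$, and let $\mathcal A$ be the event $d/2\le m_X\le2d$. Fix $X$ in $\mathcal A$. Let $\mathcal I_X$ be the mutual information between $Y$ and the transcript, given this $X$. We bound it from both sides.

*Upper bound.* Given the past, outcome $x$ has probability $w_x(\alpha+b\beta)/\operatorname{tr}M$, with $\alpha,\beta$ evaluated at $v_x$. Its score with respect to $Y$ is the centered version of $b\nabla\beta/(\alpha+b\beta)$. Since $\|\nabla\beta\|^2=4\beta/h$ and $\operatorname{tr}M\ge d/2$, the second moment of the score is at most
$$\sum_x\frac{w_x}{\operatorname{tr}M}\cdot\frac{4b^2\beta}{h(\alpha+b\beta)}\le\frac{8b}h\,\mathfrak e(\mathcal M_i).$$
The scores of successive outcomes are martingale differences, so their second moments add. Apply Fact 2.1 to the posterior of $Y$ and average over transcripts. This gives
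$$\mathcal I_X\le\frac{2b}h\sum_i\mathbb E[\mathfrak e(\mathcal M_i)\mid X].\tag{1}$$

*Lower bound.* Let $P$ project onto the orthogonal complement of the columns of $X$. Then $Y'=PY$ is a standard Gaussian in complex dimension $N=(d-s)h$, and $N\ge\max\{dh/2,h^2\}$. Set $Q=(hm_X/b)P\widehat\rho P$, which is determined by $X$ and the transcript.

Suppose the algorithm succeeds and $\|Y\|_F^2\le2dh$. Then $m_X\le\operatorname{tr}M\le(1+4b)m_X$. Since $(hm_X/b)P\rho P=(m_X/\operatorname{tr}M)Y'Y'^\dagger$, the triangle inequality gives
$$D(Q,Y'Y'^\dagger)\le\sqrt{\frac{2\gamma hm_X}b}+2b\|Y\|_F\le\varepsilon\sqrt{dh},\qquad\varepsilon=\frac2{\sqrt{C_0}}+3b.\tag{2}$$

Now fix $Q$, and consider the set of all $Y$ satisfying (2) and $\|Y\|_F^2\le2dh$. If $Y_0$ is in this set, then every other member has $Y'$ within $2\varepsilon\sqrt{dh}$ of $Y_0'O$ for some $O\in U(h)$. The group $U(h)$ has an $\varepsilon$-net of size $(C/\varepsilon)^{h^2}$ in operator norm. So $Y'$ lies in one of that many balls of radius $R=4\varepsilon\sqrt{dh}$. Each ball has Gaussian mass at most $R^{2N}/N!\le(32e\varepsilon^2)^N$. For small $\varepsilon$, the set therefore has mass at most $(C\varepsilon)^N\le e^{-2dh}$.

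Fano's inequality now gives
$$2dh\cdot\mathbb P\big(\text{success and }\|Y\|_F^2\le2dh\ \big|\ X\big)\le\mathcal I_X+\log2.$$
For large $d$, the two norm conditions on $X$ and $Y$ fail with total probability at most $0.05$. Hence $\mathbb E[\mathbf 1_{\mathcal A}\mathcal I_X]\ge1.2dh-\log2\ge dh$. Combining this with (1) proves the theorem. ∎

### 3.4 Exposure Requires Control

Fix a device and a random strategy, which may be correlated with $(X,Y)$ in any way. Let $\mathcal M$ be the resulting POVM.

The *reference run* applies $\mathcal M$ to $I/d$. It follows the strategy at control nodes, and it moves from a measurement node $u$ to a child $u'$ with probability $\operatorname{tr}E_{u'}/\operatorname{tr}E_u$. Let $v$ be the vector at the leaf it reaches, and let $\ell$ be the number of control nodes on its path.

The *null run* instead flips a fair coin at each control node, so its path is independent of $(X,Y)$. For the joint laws of $(X,Y,\text{path})$, we have
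$$\frac{\mathrm d\mathbb P_{\rm ref}}{\mathrm d\mathbb P_{\rm null}}\le2^{\ell}.\tag{3}$$

The key estimate is the following, which we prove in Section 4.

**Lemma 3.6.** *For any device and any $2\le s\le d$, the reference run satisfies*
$$\mathbb P\big(\alpha(v)<\tfrac1{16}\big)\lesssim\frac{(1+\mathbb E\ell)\log s}{s^2}.$$

**Lemma 3.7.** *The following bounds hold.*

1. *For a static device, $\mathbb E\,\mathfrak e(\mathcal M)\le4b+3\,\mathbb E\ell/(dr)$.*
2. *For any device, $\mathbb E\,\mathfrak e(\mathcal M)\le16b+C(1+\mathbb E\ell)(\log r)/r^2$.*
3. *For any device, if $\ell\le B$ almost surely, then $\mathbb E\,\mathfrak e(\mathcal M)\le4b\cdot16^{B/r}$.*

*Proof.* For the first claim, begin with a fixed POVM $\{w_xv_xv_x^\dagger\}$. On matrices $Z=(X,Y)$, the maps $Z\mapsto v_xv_x^\dagger Z$ are orthogonal projections whose weighted sum is the identity. Apply Fact 2.3 with $f_x=(1+b\beta/\alpha)^p$. Lemma 3.4 and Minkowski's inequality give $\mathbb Ef_x\le(1+4b)^p$. Using $\log(1+y)\ge y/(1+y)$ and $\sum_xw_x=d$, we get
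$$\mathbb E\exp\big(pd(\mathfrak e-4b)\big)\le1.$$
A static device offers POVMs $\mathcal M_z$ at control depths $\ell_z$, where $\sum_z2^{-\ell_z}=1$. Bounding the selected term by the sum over all $z$,
$$\mathbb E\Big[2^{-\ell}\exp\big(pd(\mathfrak e(\mathcal M)-4b)\big)\Big]\le1.$$
The claim follows from Jensen's inequality and $p\ge r/4$.

For the second claim, use
$$\frac{b\beta}{\alpha+b\beta}\le\mathbf 1\{\alpha<\tfrac1{16}\}+16b\beta.$$
Every POVM satisfies $\sum_x(w_x/d)\beta(v_x)=\|Y\|_F^2/(dh)$, which has mean $1$. Now apply Lemma 3.6.

For the third claim, Jensen's inequality, (3) and Lemma 3.4 give
$$\mathbb E\,\mathfrak e(\mathcal M)\le b\big(\mathbb E_{\rm ref}(\beta/\alpha)^p\big)^{1/p}\le b\big(2^B\,\mathbb E_{\rm null}(\beta/\alpha)^p\big)^{1/p}\le4b\cdot2^{B/p}.\qquad∎$$

### 3.5 Main Lower Bound

**Theorem 3.8.** *There are absolute constants $c,\gamma_0,d_0>0$ with the following property. Let $d=2^q\ge d_0$, $3\le r\le d$ and $0<\gamma\le\gamma_0$. Suppose an incoherent algorithm learns every state of rank at most $r$ to infidelity $\gamma$ with probability at least $2/3$, using $n$ copies and $T$ gates in total. Then $n\gtrsim dr^2/\gamma$. If $n\le c\,dr^2/\gamma^2$, then also:*

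1. *with static circuits, $T\gtrsim\dfrac{d^2r^3}{\gamma L}$;*
2. *with dynamic circuits, $T\gtrsim\dfrac{dr^4}{\gamma L\log r}$;*
3. *in either model, some circuit has size greater than $r/L$.*

*Proof.* By averaging, we can fix the internal randomness of an algorithm without lowering its success probability on our prior. Since $\mathfrak e\le1$, Theorem 3.5 gives $n\gtrsim dr^2/\gamma$.

Now let $n\le c\,dr^2/\gamma^2$. If $T>(d/\gamma)^5$, all three claims are immediate, taking $T$ to be the least valid budget. Otherwise apply Lemma 3.2 and then fix the randomness. The success probability is still at least $0.65$, so the total expected exposure is $\Omega(dr^2/\gamma)$.

The strategy for copy $i$ is a random strategy as in Section 3.4. Its count $\ell_i$ is at most $O(L)$ times the size of the $i$-th circuit, so $\sum_i(1+\mathbb E\ell_i)\lesssim TL$. For small $c$, the terms of order $b$ in Lemma 3.7 account for at most half of the required exposure. Parts 1 and 2 of that lemma then give the first two claims.

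If every circuit had size at most $r/L$, part 3 would apply with $B=O(r)$. The total exposure would be $O(nb)$, a contradiction for small $c$. ∎

## 4 Upper Bounding Dark Outcomes: Proof of Lemma 3.6

We may assume that $s$ exceeds a large constant. Write $\tau=E_u/\operatorname{tr}E_u$ for the normalized matrix at the current node of the reference run. It starts at $I/d$ and ends at $vv^\dagger$. It does not change at control nodes. At a measurement node its conditional mean is preserved, and the move is independent of $X$ and the strategy, given the node.

**Small steps.** We first arrange that each move $\tau\to\tau'$ satisfies $\tau'\preceq3\tau$. It suffices that every child of a measurement node has probability at least $1/3$.

Split all measurement nodes into binary ones. Suppose one has outcome probabilities $(\pi,1-\pi)$ with $\pi<1/3$. Replace it by a fair coin that chooses between the distributions $(2\pi,1-2\pi)$ and $(0,1)$. Repeat until the first probability lies in $[1/3,2/3]$, copying the subtrees and the strategy as needed. The tree stays finite, and the joint law of $(X,v,\ell)$ is unchanged.

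**Exploration.** Let $\theta=C_1(\log s)/s$ for a large constant $C_1$, so that $1/d\le\theta\le1$. Along the run we build an orthonormal sequence $e_1,e_2,\dots$, which is a function of the path. Let $P$ be the projection onto the span of the vectors chosen so far, and let $P^\perp=I-P$.

On arriving at a node, and for as long as $\|P^\perp\tau P^\perp\|>\theta$, append a top unit eigenvector of $P^\perp\tau P^\perp$. Let $J$ be the total number of vectors appended by this rule. After applying the rule at the leaf, append the direction of $P^\perp v$ if it is nonzero. Then complete the sequence to a basis $e_1,\dots,e_d$.

Thus $v$ lies in the span of the first $J+1$ vectors. Because the steps are small, at all times
$$\|P^\perp\tau P^\perp\|\le3\theta.\tag{4}$$

When $e_j$ is appended, we reveal $x_j=X^\dagger e_j\in\mathbb C^s$. Each time step is now a control move, a measurement move, or one such revelation. Let $\mathcal F_t$ be generated by the path and the vectors revealed up to time $t$.

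The proof rests on three propositions. The first says that few directions are explored before the leaf.

**Proposition 4.1.** *For every integer $j\ge1$, $\mathbb P(J\ge j\lceil2/\theta\rceil)\le2^{-j}$.*

*Proof.* The quantity $\operatorname{tr}(P\tau)$ lies in $[0,1]$. Moves preserve its conditional mean, and each vector counted by $J$ increases it by more than $\theta$. So from any stopping time, the expected number of further such vectors is at most $1/\theta$. By Markov's inequality, another $\lceil2/\theta\rceil$ of them appear with conditional probability at most $1/2$. Iterate. ∎

The second says that the revealed vectors are close to independent Gaussians.

**Proposition 4.2.** *There are vectors $g_1,\dots,g_d\in\mathbb C^s$ with the following properties. Each $g_j$ is determined once $x_j$ is revealed, and is standard Gaussian conditionally on everything before that step. Moreover,*
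$$\mathbb E\sum_{j=1}^d\|x_j-g_j\|^2\le\mathbb E\ell .$$

*Proof.* Let $\nu_j$ be the conditional law of $x_j$ just before it is revealed. In the null run this law is $\mathsf g$, since the $e_j$ are orthonormal and independent of $X$. By (3), the relative entropy between the two runs is at most $\mathbb E\ell\cdot\log2$. Expand it over time steps by the chain rule, and drop the nonnegative terms that come from moves. This gives
$$\mathbb E\sum_j\mathrm{KL}(\nu_j\|\mathsf g)\le\mathbb E\ell.$$
Set $g_j=\Psi_j(x_j)$, where $\Psi_j$ is the map given by Fact 2.2 for $\nu_j$. ∎

Define the error matrix
$$U=X^\dagger-\sum_{j=1}^dg_je_j^\dagger=\sum_{j=1}^d(x_j-g_j)e_j^\dagger .$$
Proposition 4.2 says that $\mathbb E\|U\|_F^2\le\mathbb E\ell$. The third proposition says that the strategy cannot align $v$ with this error.

**Proposition 4.3.** $\mathbb E\|Uv\|^2\le3\theta\,\mathbb E\|U\|_F^2$.

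*Proof.* Let
$$U_t=\mathbb E[X^\dagger\mid\mathcal F_t]-\sum_{j\text{ revealed by time }t}g_je_j^\dagger .$$
Each $e_j$ is known before $x_j$ is revealed, and $g_j$ has conditional mean zero. So $U_t$ is a martingale, which starts at $0$ and ends at $U$. We follow the potential $\operatorname{tr}(U_t\tau_tU_t^\dagger)$, which starts at $0$ and ends at $\|Uv\|^2$.

At a measurement move, the outcome is independent of $X$ given $\mathcal F_t$. Hence $U_{t+1}=U_t$. The conditional mean of $\tau_{t+1}$ is $\tau_t$, so the expected potential does not change.

At any other step, $\tau_{t+1}=\tau_t$. Let $\Delta=U_{t+1}-U_t$, and let $P$ be the projection before the step. The matrix $X^\dagger P$ is already known, and a newly appended vector is orthogonal to the range of $P$. Therefore $\Delta P=0$. The terms linear in $\Delta$ have conditional mean zero, so by (4) the expected increase is
$$\mathbb E\big[\operatorname{tr}(\Delta P^\perp\tau_tP^\perp\Delta^\dagger)\ \big|\ \mathcal F_t\big]\le3\theta\,\mathbb E\big[\|\Delta\|_F^2\ \big|\ \mathcal F_t\big].$$
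The number of steps is bounded. Summing over them and using orthogonality of martingale increments proves the claim. ∎

*Proof of Lemma 3.6.* Let $m=\lfloor c_1s\rfloor$ for a small constant $c_1$. The matrix with columns $g_1,\dots,g_m$ is an $s\times m$ standard Gaussian. Its least singular value is at least $\sqrt s/2$ except with probability $e^{-\Omega(s)}$. By Proposition 4.1 with $C_1$ large, $J+1\le m$ except with probability $s^{-2}$.

Outside these two events, $v$ is a unit vector in the span of $e_1,\dots,e_m$, and
$$\|X^\dagger v\|\ge\Big\|\sum_{j\le m}g_j\,e_j^\dagger v\Big\|-\|Uv\|\ge\frac{\sqrt s}2-\|Uv\|.$$
So $\alpha(v)<1/16$ forces $\|Uv\|^2>s/16$. By Propositions 4.2 and 4.3, this has probability at most $48\theta\,\mathbb E\ell/s$. ∎

**Corollary 4.4.** *Let $d=2^q$ be large. Suppose that for at least half of all subspaces $S$ of dimension $d/2$, in Haar measure, some dynamic circuit of size $G$ distinguishes states in $S$ from states in $S^\perp$ with error at most $10^{-3}$. Then $G\gtrsim4^q/q^2$.*

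*Proof.* We may assume $G\le d^2$. Round the gates as in Lemma 3.2, so that the error is at most $0.002$ and $\ell=O(Gq)$. Take $s=d/2$, and let $S$ be the column span of $X$.

With probability $1/2-o(1)$, a circuit for $S$ exists and $\|X\|^2\le8s$. In that case the reference run answers "$S^\perp$" with probability at least $0.499$. Also, the expectation of $\|\Pi_Sv\|^2$ restricted to this answer is at most $0.001$. Since $\alpha(v)\le8\|\Pi_Sv\|^2$, Markov's inequality gives $\alpha(v)<1/16$ with conditional probability at least $0.499-0.128$. Now apply Lemma 3.6. ∎

## 5 Basic Learning Results

The algorithm needs two sources of randomness that use few gates. The first is a uniformly random stabilizer state $u\in\mathbb C^m$, where $m$ is a power of two. These states form a $3$-design [KG15].

**Lemma 5.1.** *For psd matrices $P,Q\in\mathbb C^{m\times m}$, not both zero,*
$$m\,\mathbb E\Big(\sqrt{u^\dagger Pu}-\sqrt{u^\dagger Qu}\Big)^2\ge\frac{\|P-Q\|_F^2}{8\operatorname{tr}(P+Q)}.$$

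*Proof.* Put $\Delta=P-Q$, $S=P+Q$, $x=u^\dagger\Delta u$ and $y=u^\dagger Su$. Let $W=\|\Delta\|_F^2+(\operatorname{tr}\Delta)^2$. The Haar moment formulas give $\mathbb Ex^2=W/(m(m+1))$ and
$$\mathbb Ex^2y=\frac{W\operatorname{tr}S+2\operatorname{tr}\Delta\operatorname{tr}(\Delta S)+2\operatorname{tr}(\Delta^2S)}{m(m+1)(m+2)}\le\frac{4W\operatorname{tr}S}{m(m+1)(m+2)}.$$
The square in the statement is at least $x^2/(2y)$. By Cauchy–Schwarz, $\mathbb E[x^2/y]\ge(\mathbb Ex^2)^2/\mathbb Ex^2y$, and the claim follows. ∎

The second is a compression. For a unitary $\mathsf U$ on $\mathbb C^{d/m}\otimes\mathbb C^m$ and a basis index $z$ of the first factor, let
$$V_z=\sqrt{d/m}\,(\langle z|\otimes I)\,\mathsf U.$$

**Lemma 5.2.** *Let $m\le d$ be a power of two with $m\ge\min\{d,Cr\}$. There is a random circuit $\mathsf U$ of size $\operatorname{poly}(q)$ with the following property. For each $z$ and each subspace $S$ of dimension at most $3r$, with probability at least $1/2$,*
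$$\tfrac12\|x\|^2\le\|V_zx\|^2\le2\|x\|^2\qquad\text{for all }x\in S.$$

*Proof.* For $m=d$ take the identity. Otherwise, let $N$ be the compression of $V_z^\dagger V_z-I$ to $S$, and let $t=\lceil\log_2(3r)\rceil$.

First let $\mathsf U$ be Haar random. For a unit vector $x$, the variable $\|V_zx\|^2$ is $d/m$ times a $\mathrm{Beta}(m,d-m)$ variable. Its standard tail bound and a net of $S$ give $\mathbb P(\|N\|\ge y)\le e^{-cmy}$ for $y\ge1/16$. For large $C$ this implies $\mathbb E\operatorname{tr}N^{2t}\le3r\cdot8^{-2t}$.

The function $\operatorname{tr}N^{2t}$ is a balanced polynomial of degree at most $2t$ in each of $\mathsf U$ and $\overline{\mathsf U}$, with coefficients of total size $d^{O(t)}$. Random circuits of size $\operatorname{poly}(q,t,\log(1/\delta))$ match all such Haar moments to within $\delta$ [BHH16]. Taking $\delta=d^{-O(t)}$ preserves the moment bound up to a factor $2$. Markov's inequality then gives $\mathbb P(\|N\|>1/2)\le6r\cdot16^{-t}\le1/2$. ∎

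## 6 Learning a state with small circuits

**Theorem 6.1.** *Let $d=2^q\ge4$, $1\le r\le d$, $0<\gamma\le1/2$ and $G\ge rL^{C}$. With circuits of size at most $G$, every state of rank at most $r$ can be learned to infidelity $\gamma$ with probability $0.9$. The number of copies is*
$$\widetilde O\Big(\frac{dr^2}\gamma\Big(1+\frac{dr}G\Big)\Big)\ \text{ for static circuits},\qquad\widetilde O\Big(\frac{dr^2}\gamma\Big(1+\frac{r^2}G\Big)\Big)\ \text{ for dynamic circuits}.$$

Random Clifford measurements learn rank-$r$ states to trace norm error $\gamma$, and hence to infidelity $\gamma$, from $O(dr^2\log d/\gamma^2)$ copies [GKKT20]. Together with Theorem 6.1, and Theorem 3.8 with $T=nG$, this gives Theorem 1.2.

We first describe the measurement. Let $m_0=O(r)$ be the smallest dimension allowed in Lemma 5.2. Let $k\le d$ be a power of two, and set $m=\max\{m_0,k\}$. Suppose we have a state $A$ of rank at most $r$ with $D^2(A,\rho)\le\zeta$, where $\gamma\le\zeta\le2$. Let
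$$\Lambda=\{2^j\zeta/r:j\ge0\}\cap(0,4],\qquad\text{so that }|\Lambda|=O(L).$$

For each copy, draw $\mathsf U$ from Lemma 5.2, a uniform $\lambda\in\Lambda$, and a random Clifford basis $u_1,\dots,u_m$ of $\mathbb C^m$. Then do the following.

1. Apply $\mathsf U$ and measure the first factor, obtaining $z$.
2. Let $\Phi=(I+V_zAV_z^\dagger/\lambda)^{-1/2}$. Measure the second factor with the elements $\Phi u_xu_x^\dagger\Phi$ for $x\le k$, and one further element that completes the POVM.

The static version always uses the filter for $z=0$. It postpones all measurements to the end and discards the result if $z\ne0$.

**Gate count.** A reflection in $\mathbb C^m$ costs $O(m)$ gates, by state preparation. So $j$ orthonormal vectors can be moved to the first $j$ basis vectors with $O(jm)$ gates [Kni95]. A diagonal contraction costs $O(m)$ gates, using a controlled rotation of an ancilla.

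If $k<m$, then $m=O(r)$. We implement $\sum_{x\le k}|x\rangle u_x^\dagger\Phi$ through its singular value decomposition, with $O(km)$ gates. If $k=m$, we use that $I-\Phi$ has rank at most $r$. We implement $\Phi$ with $O(rm)$ gates and then apply the Clifford circuit. In both cases the size is $O(kr)+\operatorname{poly}(q)$.

The analysis uses the following estimate, which we prove in Section 7.

**Lemma 6.2.** *Let $\rho',\sigma',A'\in\mathbb C^{m\times m}$ be psd of rank at most $r$, with $\|A'\|\le2$. Suppose that*
$$D^2(\rho',A')\le2\zeta,\qquad D^2(\sigma',A')\le2\zeta,\qquad D^2(\rho',\sigma')\ge\zeta/4.$$
*Then, with $\Phi_\lambda=(I+A'/\lambda)^{-1/2}$,*
$$\sum_{\lambda\in\Lambda}\frac{\|\Phi_\lambda(\rho'-\sigma')\Phi_\lambda\|_F^2}{\operatorname{tr}\Phi_\lambda(\rho'+\sigma')\Phi_\lambda}\gtrsim\frac\zeta r.$$

*Proof of Theorem 6.1.* Let $\mathcal N$ be a $\xi$-net of the states of rank at most $r$ in the metric $D$, where $\xi=(\gamma/d)^{C}$. Taking a net of $d\times r$ factors gives $\log|\mathcal N|=O(drL)$. Replacing $\rho$ by a nearest net point changes the law of the whole experiment by at most $n\xi\le0.01$. So we may assume $\rho\in\mathcal N$.

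The algorithm starts with any $A\in\mathcal N$ and $\zeta=2$. In each round it measures fresh copies as above. It then replaces $A$ by the maximum likelihood state among those $\sigma\in\mathcal N$ with $D^2(\sigma,A)\le\zeta$, and halves $\zeta$. It outputs $A$ once $\zeta\le\gamma$. We show that the invariant $D^2(A,\rho)\le\zeta$ is maintained.

Fix a candidate $\sigma$ with $D^2(\sigma,\rho)>\zeta/2$. Let $H^2$ be the squared Hellinger distance $\sum(\sqrt{p_\rho}-\sqrt{p_\sigma})^2$ for one copy, where the random settings are part of the outcome.

Fix a retained value of $z$, and apply Lemma 5.2 to the span of the supports of $\rho$, $\sigma$ and $A$. With probability at least $1/2$, conjugation by $V_z$ changes their pairwise values of $D^2$ by at most a factor $2$. This follows from the definition of $D$ through factors. The three conjugated matrices then satisfy the hypotheses of Lemma 6.2.

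The outcome $(z,x)$ has probability $\frac md\,u_x^\dagger\Phi V_z\rho V_z^\dagger\Phi u_x$. By Lemmas 5.1 and 6.2, the $k$ outcomes with this $z$ contribute $\Omega\big(\frac kd\cdot\frac{\zeta}{rL}\big)$ to $H^2$. Summing over the retained $z$,
$$H^2\gtrsim\frac{\eta\,\zeta}{rL},\qquad\eta=\begin{cases}k/d&\text{in the static version,}\\ k/m&\text{in the dynamic version.}\end{cases}$$

With $n'$ copies, the likelihood of $\sigma$ is at least that of $\rho$ with probability at most $e^{-n'H^2/2}$. This is Markov's inequality for the square root of the likelihood ratio. Taking $n'=Cdr^2L^2/(\eta\zeta)$ allows a union bound over $\mathcal N$ and over the $O(L)$ rounds.

In total we use $O(dr^2L^2/(\eta\gamma))$ copies. Take $k$ to be the largest power of two that is at most $d$ and fits the gate budget, so that $k\gtrsim\min\{d,G/r\}$. Then $1/\eta\lesssim1+dr/G$ in the static version, and $1/\eta\lesssim1+r^2/G$ in the dynamic version. ∎

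## 7 Proof of Lemma 6.2

Write $\Delta=\rho'-\sigma'$ and $\lambda_0=\zeta/r$.

We first bound the denominators. Choose factors $\rho'=RR^\dagger$ and $A'=SS^\dagger$ with $\|R-S\|_F^2\le2\zeta$. Since $\|\Phi_\lambda\|\le1$ and $\lambda\ge\lambda_0$,
$$\operatorname{tr}\Phi_\lambda\rho'\Phi_\lambda\le2\operatorname{tr}\Phi_\lambda A'\Phi_\lambda+4\zeta\le6r\lambda.$$
The same bound holds for $\sigma'$.

Now work in an eigenbasis of $A'$, with eigenvalues $a_i\le2$. For each pair $i,j$, some $\lambda\in\Lambda$ lies between $\max\{a_i,a_j,\lambda_0\}$ and twice that number. So the sum in the lemma is at least
$$\frac1{12r}\sum_{i,j}|\Delta_{ij}|^2\sum_{\lambda\in\Lambda}\frac\lambda{(\lambda+a_i)(\lambda+a_j)}\gtrsim\frac\chi r,\qquad\text{where }\chi=\sum_{i,j}\frac{2|\Delta_{ij}|^2}{a_i+a_j+2\lambda_0}.$$
It remains to show that $\chi\gtrsim\zeta$.

Let $B=A'+\lambda_0I$, and let $K$ be the Hermitian solution of $BK+KB=2\Delta$. Then $\chi=\operatorname{tr}(KBK)$. By Cauchy–Schwarz, $(v^\dagger\Delta v)^2\le(v^\dagger Bv)(v^\dagger KBKv)$. So, as in [BC94], every orthonormal family $(v_l)$ satisfies
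$$\chi\ge\sum_l\frac{(v_l^\dagger\Delta v_l)^2}{v_l^\dagger A'v_l+\lambda_0}.\tag{5}$$

Fidelity is attained by a measurement in an orthonormal basis [FC95]. Apply this on the span of the supports of $\rho'$ and $\sigma'$. We get at most $2r$ orthonormal vectors $v_l$ such that, with $p_l=v_l^\dagger\rho'v_l$, $q_l=v_l^\dagger\sigma'v_l$ and $\delta_l=|\sqrt{p_l}-\sqrt{q_l}|$,
$$\sum_l\delta_l^2=D^2(\rho',\sigma')\ge\zeta/4.$$

Let $\varepsilon_l=\|(R-S)^\dagger v_l\|$ and $t_l=\sqrt{p_l}+\sqrt{q_l}$. Then $\sum_l\varepsilon_l^2\le2\zeta$, $t_l\ge\delta_l$, and $v_l^\dagger A'v_l\le2t_l^2+2\varepsilon_l^2$. By (5) and Cauchy–Schwarz,
$$\chi\ge\sum_l\frac{\delta_l^2t_l^2}{2t_l^2+2\varepsilon_l^2+\lambda_0}\ge\sum_l\frac{\delta_l^4}{2\delta_l^2+2\varepsilon_l^2+\lambda_0}\ge\frac{\big(\sum_l\delta_l^2\big)^2}{2\sum_l\delta_l^2+6\zeta}\ge\frac\zeta{104}.\qquad∎$$

## 8 Conclusion

We determined the number of gates needed to benefit from adaptivity in infidelity tomography, up to logarithmic factors. At full rank, any saving beyond a constant factor costs as many gates in total as the largest possible saving. Feedforward within a copy lowers this cost by a factor of about $d/r$ and no more.

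Several questions remain. Our bounds locate the transition at $G\approx r$ only within a polylogarithmic window. Our algorithm maximizes a likelihood over an exponentially large net, and we do not know whether the same tradeoff can be attained with classical running time polynomial in $d$. Finally, our lower bound assumes that no quantum state is kept between copies, and it would be interesting to know how much quantum memory is needed to evade it.
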